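# Learning in Simultaneous Auctions: When Is Regret Easy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daskalakis and Syrgkanis proved that a unit-demand bidder in simultaneous second price auctions has no polynomial-time no-regret algorithm unless NP = RP. We ask which single-item formats have this defect when run simultaneously, and prove a dichotomy. Call a format *log-convex* if any two actions have a midpoint whose losing probability is at most the geometric mean of theirs and whose payment is at most the arithmetic mean of theirs, whatever the opponents do. Under mild regularity assumptions, every format that is not log-convex is hard for unit-demand bidders, and every log-convex format is easy for all sums of gross substitutes valuations, including coverage valuations. One algorithm handles all the easy cases: run a separate swap-regret learner for each item.

In particular, the Tullock contest with exponent $r$ is easy exactly when $r\le 1$. The boundary case is the ordinary raffle. For simultaneous raffles we give polynomial-time dynamics that have vanishing regret and attain a $1-1/e$ fraction of the optimal welfare. For coverage valuations this is the best ratio achievable in polynomial time, even by a centralized algorithm.

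## 1 Introduction

The simplest way to sell $m$ items is to run a separate auction for each. The price of anarchy literature shows that this loses only a constant fraction of the optimal welfare for complement-free bidders, provided that they reach an equilibrium or at least have no regret [CKS08, ST13, FFGL13]. The proviso is a serious one, since a bidder must choose among exponentially many bid vectors.

Daskalakis and Syrgkanis [DS16] showed that it cannot be met efficiently in simultaneous second price auctions, even by a bidder who wants one item and does not care which. They noted that their argument extends to first price auctions, and expected it to extend to other common mechanisms. They then kept the auction and weakened the learning guarantee to *no-envy*. They also mentioned, without pursuing it, the search for formats in which no-regret learning is tractable and yields good welfare.

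We ask for a classification. *Which property of a single-item auction decides whether regret is hard when copies of it run side by side?*

To one bidder, a single-item *format* consists of her actions $a$, the states $\theta$ produced by her opponents, the probability $q(a,\theta)$ that she **loses**, and her expected payment $p(a,\theta)$. Informally, the format is *log-convex* if any two actions $a,a'$ admit a mixed action $\mu$ with
$$
q(\mu,\theta)\le\sqrt{q(a,\theta)\,q(a',\theta)},\qquad p(\mu,\theta)\le\frac{p(a,\theta)+p(a',\theta)}2\qquad\text{for all }\theta. \tag{1}
$$

We use two regularity assumptions, defined in Section 2. A format *has grids* if its actions can be discretized efficiently. It is *blockable* if the opponents can make winning arbitrarily unlikely. Our positive results hold for *Poisson-concave* valuations, the class behind the convex rounding of Dughmi, Roughgarden and Yan [DRY11]. It contains all sums of gross substitutes valuations, and hence unit-demand, coverage and matroid rank sum valuations. Throughout, $H$ bounds the bidder's value and $T$ is the number of rounds.

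**Theorem 1 (Dichotomy).** *Fix a single-item format, and run $m$ copies of it simultaneously.*

1. *If the format is log-convex and has grids, then a polynomial-time algorithm using only value queries has average regret $\tilde O(mH\,T^{-c})$ for every Poisson-concave valuation. Here $c>0$ depends only on the format.*
2. *If the format is blockable and not log-convex, then it has no efficient no-regret algorithm unless* NP = RP. *This holds for a unit-demand bidder with the same value for all items, given in unary, who faces i.i.d. state vectors.*

The criterion is usually simple to check.

**Corollary 2.** *Assume* NP ≠ RP.

- *(a) A blockable format is hard if, in some state, one action pays nothing, another wins with certainty, and $\inf_a(q+p)>0$. This covers first price, second price and all-pay auctions.*
- *(b) A blockable format with finitely many actions is hard if, in some state, no action minimizes both $q$ and $p$.*
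- *(c) In the Tullock contest with rational exponent $r>0$, bidder $i$ pays her bid $b_i$ and wins with probability $b_i^r/\sum_k b_k^r$. This format is easy if and only if $r\le1$.*

Concavity of the single-item utility is therefore not sufficient. Selling probability shares at a posted price gives a linear utility, yet it is hard by (a).

The two halves of Theorem 1 are proved as follows.

1. An unspecified format gives us no particular bids from which to build gadgets. We show that any failure of (1) produces a linear objective, in the coordinates $-\ln q$, whose set of minimizers is not convex. Random states can penalize violations of linear equations in these coordinates. We use such penalties to extract a binary choice from an arbitrary nonconvex compact set, and then encode Max-Cut.
2. In a log-convex format, a bidder can move one item's action a small step toward a target action. If the target vector is better than her play, these small steps are profitable in total. Each step is a swap deviation on a single item, so low swap regret on every item implies low regret overall. The algorithm never computes the midpoints in (1).

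### 1.1 Raffles: Computation and Welfare

The Tullock contest with $r=1$ is the *raffle*: bidders buy tickets and a random ticket wins. Raffles are learnable, and they also allocate well.

**Theorem 3.** *Consider simultaneous raffles with bids in $[0,H]$ and $n$ bidders whose valuations are submodular and Poisson-concave. There is a polynomial-time value-query algorithm with average regret $O(mH\sqrt{\log T/T})$ against any adversary. If all bidders use it, the expected average welfare is at least*
$$
\Big(1-\frac1e\Big)\mathrm{OPT}-O\Big(nmH\sqrt{\log T/T}\Big).
$$
*The ratio $1-1/e$ also holds in every correlated equilibrium, and in the limit for the algorithm of Theorem 1. It is tight for pure Nash equilibria with unit-demand bidders.*

For explicit coverage valuations, the dynamics of [DS16] satisfy an approximate no-envy condition. They guarantee a welfare ratio of $\frac12(1-1/e)\approx0.32$ in second price auctions and $(1-1/e)^2\approx0.40$ in first price auctions. Theorem 3 gives true no-regret and a ratio of $1-1/e\approx0.63$. Achieving any larger constant is NP-hard for these valuations ([KLMM08]; see [DRY11]). We do not claim the ratio $1-1/e$ for all coarse correlated equilibria.

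Finally, Poisson-concavity is the exact boundary for raffles. A *blow-up* of a valuation replaces each good by several interchangeable copies, any one of which provides that good.

**Theorem 4.** *Let $v_0$ be any fixed rational valuation that is not Poisson-concave. Unless* NP = RP, *simultaneous raffles have no efficient no-regret algorithm for nonnegative combinations of unit-demand valuations and blow-ups of $v_0$.*

## 2 Preliminaries

**Formats.** A format is a tuple $(A,\Theta,q,p)$ with $q:A\times\Theta\to[0,1]$ and $p:A\times\Theta\to[0,D]$. We extend $q$ and $p$ linearly to finitely supported mixed actions. Algorithms handle encoded actions and states, such as rational bids, and can evaluate $q$ and $p$ to any precision in polynomial time.

- The format *has grids* if, given $\epsilon>0$, one can compute in time $\mathrm{poly}(1/\epsilon)$ a list $A_\epsilon\subseteq A$ with the following property. For each $a\in A$, some $a'\in A_\epsilon$ satisfies $q(a',\theta)\le q(a,\theta)+\epsilon$ and $p(a',\theta)\le p(a,\theta)+\epsilon D$ for all $\theta$.
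- The format is *blockable* if, given $\epsilon>0$, one can compute in time $\mathrm{poly}(1/\epsilon)$ a state in which $q\ge1-\epsilon$ for all actions.

In the standard examples bids lie in $[0,D]$, and the bidder loses ties in the deterministic formats. In a Tullock contest, $\theta$ is the sum of the $r$-th powers of the other bids, $q(b,\theta)=\theta/(b^r+\theta)$ with $q(0,0)=1$, and $p(b,\theta)=b$.

**Definition 1 (Log-convexity).** A format is *log-convex* if, for all $a,a'\in A$, every finite $I\subseteq\Theta$ and every $\epsilon>0$, some mixed action satisfies (1) on $I$ up to an additive $\epsilon$.

For finite $I$, the *profile* of $a$ is $(q(a,\theta),p(a,\theta))_{\theta\in I}$. Let $K_I$ be the closure of the set of profiles. Both $K_I$ and $\operatorname{conv}K_I$ are compact. So log-convexity says that, for any two profiles $(q,p)$ and $(q',p')$, some point of $\operatorname{conv}K_I$ is coordinatewise at most $(\sqrt{qq'},(p+p')/2)$.

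**Lemma 5 (Interpolation).** *Let the format be log-convex, let $(q,p)$ and $(q',p')$ be profiles, and let $\delta=2^{-k}$ with $k\ge1$. Then some point of $\operatorname{conv}K_I$ is at most $\big(q^{1-\delta}q'^{\,\delta},\,(1-\delta)p+\delta p'\big)$.*

*Proof.* By compactness, the midpoint property extends to pairs in $K_I$. It then extends to pairs in $\operatorname{conv}K_I$: write the two points as means of independent random points of $K_I$, average the midpoints, and use $\mathbb E\sqrt{QQ'}\le\sqrt{\mathbb EQ\,\mathbb EQ'}$. A midpoint of $(q,p)$ and the point for $\delta$ serves for $\delta/2$. ∎

**Valuations.** Valuations are monotone, with $v(\emptyset)=0$ and $v([m])\le H$. We take $H\ge D$. For $q\in[0,1]^m$, let $W$ omit each item $j$ independently with probability $q_j$, and put
$$
V(q)=\mathbb E\,v(W),\qquad M_j(q)=\mathbb E\big[v(W\cup\{j\})-v(W\setminus\{j\})\big]\in[0,H].
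$$
Then $V$ is affine in $q_j$ with slope $-M_j(q)$. The valuation is *Poisson-concave* if $F(x)=V(e^{-x_1},\dots,e^{-x_m})$ is concave on $\mathbb R_+^m$. At $q=e^{-x}$ we have $\partial_jF(x)=M_j(q)q_j$.

Matroid rank sums are Poisson-concave [DRY11]. Appendix A gives the extension to sums of gross substitutes, for which we claim no novelty.

**Online bidding problem.** In round $t$ the bidder picks $a^t\in A^m$. An adversary, who sees only earlier rounds, picks $\theta^t\in\Theta^m$. The copies use independent coins, so her expected utility is
$$
u(a,\theta)=V\big(q(a_1,\theta_1),\dots,q(a_m,\theta_m)\big)-\sum_jp(a_j,\theta_j).
$$
She then observes $\theta^t$ and the set she won. Her average regret is
$$
\mathbb E\sup_{a^*\in A^m}\frac1T\sum_t\big(u(a^*,\theta^t)-u(a^t,\theta^t)\big).
$$
An *efficient no-regret algorithm* runs in time polynomial in $m$, $H$, $T$ and the length of its input, and has average regret at most $\mathrm{poly}(m,H)\,T^{-c}$ for some $c>0$.

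## 3 Hardness Without Log-Convexity

We first turn a failure of log-convexity into a geometric object. We then show that every such object gives a hard offline problem.

**Definition 2 (Obstruction).** Let $I$ be finite. An *obstruction* is a compact set $X\subset\mathbb R^I\times\mathbb R$ together with a vector $w\in\mathbb R^I_{>0}$ such that
$$
Z=\big\{z:\ (z,P)\text{ minimizes }\ell(z,P)=P-\langle w,z\rangle\text{ over }X\text{ for some }P\big\}
$$
is not convex.

**Lemma 6.** *If a format is not log-convex, then there are a finite $I\subseteq\Theta$, a rational distribution $\pi$ on $I$ and a rational $\eta\in(0,1)$ with the following property. Put*
$$
z_i(a)=-\ln\big(\eta+(1-\eta)q(a,i)\big),\qquad P(a)=\sum_{i\in I}\pi_i\,p(a,i).
$$
*The closure $X$ of $\{(z(a),P(a)):a\in A\}$ is an obstruction for some $w$.*

*Proof.* Let $a,a',I$ witness the failure of log-convexity. The point $(\sqrt{qq'},(p+p')/2)$ lies outside the closed convex set $\operatorname{conv}K_I+\mathbb R_+^{2|I|}$. Strict separation gives $c,\pi\ge0$ with
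$$
\min_{(\tilde q,\tilde p)\in K_I}\sum_i\big(c_i\tilde q_i+\pi_i\tilde p_i\big)>\sum_i\Big(c_i\sqrt{q_iq_i'}+\pi_i\frac{p_i+p_i'}2\Big).
$$
The inequality is strict and everything is bounded. We may therefore take $c$ and $\pi$ positive and rational, with $\sum_i\pi_i=1$. For small $\eta$, we may also replace every losing probability $q$ on both sides by $\eta+(1-\eta)q$.

Let $\Psi(z,P)=P+\sum_ic_ie^{-z_i}$. The inequality now says that $\min_X\Psi$ exceeds the value of $\Psi$ at a midpoint of two points of $X$. Hence a minimizer $(\bar z,\bar P)$ of $\Psi$ over $\operatorname{conv}X$ is not in $X$.

Set $w_i=c_ie^{-\bar z_i}$. By first-order optimality, $(\bar z,\bar P)$ minimizes $\ell$ over $\operatorname{conv}X$. It is thus a convex combination of minimizers in $X$, so $\bar z\in\operatorname{conv}Z$. If $\bar z$ were in $Z$, the corresponding minimizer in $X$ would have $P=\bar P$, which is impossible. ∎

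**An obstruction encodes Max-Cut.** There is a constant $\gamma>0$ such that, given a cubic graph on $N$ vertices and a number $k$, it is NP-hard to distinguish a maximum cut of at least $k$ from one below $k-\gamma N$ [BK99].

**Lemma 7.** *For every obstruction $(X,w)$ there is $\beta>0$ with the following property. From a cubic graph on $N$ vertices one can construct, in polynomial time, an objective*
$$
\Phi(\xi)=\sum_{j=1}^{2N}P_j+\sum_{C\in\mathcal C}\omega_C\exp\Big(-\sum_{(j,i)\in C}z_{j,i}\Big),\qquad \xi_j=(z_j,P_j)\in X.
$$
*Here $|\mathcal C|=O(N)$, each $C$ consists of one or two pairs with distinct $j$, and the $\omega_C$ come from a fixed finite set of positive rationals. If $\Phi(\xi)\le\min\Phi+\beta N$, then a cut within $\gamma N$ of the maximum can be read off from constant-precision approximations of the $z_j$.*

The proof is in Appendix B. It writes each exponential as a linear term plus a nonnegative penalty. The linear terms push every variable into $Z$, and the penalties impose linear equations.

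**Proof of Theorem 1, part 2.** Take $X$ from Lemma 6 and $\Phi$ from Lemma 7. Some pair $(a_0,\theta_0)$ has $q(a_0,\theta_0)<1$, since a format with $q\equiv1$ is log-convex.

The bidder has value $H=N^3$ for every nonempty set. There are $2N$ main items, one for each variable of $\Phi$. There are also $m_0=O(\log N)$ auxiliary items, where $H\,q(a_0,\theta_0)^{m_0}\le1$. Let $\bot$ be a state with $q(\cdot,\bot)\ge1-1/H$, and let $\Lambda=\sum_C\omega_C=O(N)$. Draw a state vector as follows.

- With probability $\omega_C/H$, for each $C\in\mathcal C$: independently for each $(j,i)\in C$, put item $j$ in state $i$ with probability $1-\eta$ and in state $\bot$ otherwise. Put all other items in state $\bot$.
- With the remaining probability $1-\Lambda/H$: draw $i\sim\pi$, put all main items in state $i$, and put all auxiliary items in state $\theta_0$.

Define
$$
\mathrm{Loss}(a)=H-\mathbb E\,u(a,\theta)=H\Pr[\text{she wins nothing}]+\mathbb E[\text{payments}].
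$$
Let $\xi(a)$ list the points $(z(a_j),P(a_j))$ of the main items.

In a scenario $C$, she wins nothing with probability within $m/H$ of $\exp(-\sum_{(j,i)\in C}z_i(a_j))$. Payments in these scenarios contribute at most $mD\Lambda/H$. So scenarios of the first kind contribute the second sum in $\Phi(\xi(a))$, up to $O(1/N)$.

In the second kind, payments on main items contribute the first sum, up to $O(1/N)$. The rest of the contribution is nonnegative, and it is at most $m_0D+1$ if she plays $a_0$ on the auxiliary items. The points $(z(a),P(a))$ are dense in $X$, so
$$
\mathrm{Loss}(a)\ge\Phi(\xi(a))-O(1/N),\qquad \inf_a\mathrm{Loss}(a)\le\min\Phi+O(\log N).
$$

We finish with an online-to-offline conversion, as in [DS16]. Run the supposed learner on $T=\mathrm{poly}(N)$ independent state vectors, with $T$ large enough that its average regret is at most $1$. Since $\theta^t$ is independent of $a^t$,
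$$
\mathbb E\,\frac1T\sum_t\big(\Phi(\xi(a^t))-\min\Phi\big)=O(\log N).
$$
By Markov's inequality, with probability $1-o(1)$ some round is within $\beta N$ of the minimum. Decode a cut from every round and keep the largest. This solves the gap problem with one-sided error. ∎

## 4 Item-by-Item Learning in Log-Convex Formats

**Algorithm 1.** For each item $j$, run an independent copy of the swap-regret algorithm of Blum and Mansour [BM07] on $A_\epsilon$, and draw $a_j^t$ from its distribution. After winning the set $W^t$, give copy $j$ the reward vector
$$
r_j^t(a)=-\big(v(W^t\cup\{j\})-v(W^t\setminus\{j\})\big)\,q(a,\theta_j^t)-p(a,\theta_j^t).
$$

For a sequence of play on the grid, the *swap regret of item $j$* is
$$
R_j=\max_{\phi:A_\epsilon\to A_\epsilon}\frac1T\sum_t\Big[u\big((\phi(a_j^t),a^t_{-j}),\theta^t\big)-u(a^t,\theta^t)\Big].
$$
A standard argument, given in Appendix C, shows that Algorithm 1 satisfies
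$$
\mathbb E R_j=O\Big(H\sqrt{|A_\epsilon|\log|A_\epsilon|/T}\Big). \tag{2}
$$
We show that these single-item guarantees control joint deviations. From now on, $\delta\le1/4$ is a power of two and $L=\ln(1/\delta)>1$.

**Lemma 8 (Small steps).** *If $v$ is Poisson-concave, then for all $q,q^*\in[0,1]^m$,*
$$
\sum_jM_j(q)\big(q_j-q_j^{1-\delta}(q_j^*)^\delta\big)\ \ge\ \delta\big(V(q^*)-V(q)\big)-2mH\delta^2L^2.
$$

*Proof.* By continuity assume $q>0$. Replace $q^*$ by $\hat q=\max(q^*,\delta)$. This can only decrease the left side, and $V(\hat q)\ge V(q^*)-mH\delta$. Put $\Delta_j=\ln(q_j/\hat q_j)$. Taylor's theorem gives
$$
q_j\big(1-e^{-\delta\Delta_j}\big)\ge\delta q_j\Delta_j-\frac{\delta^2}2E_j,\qquad E_j=q_j\Delta_j^2\max\{1,e^{-\delta\Delta_j}\}.
$$
If $\Delta_j\ge0$, then $\Delta_j\le L$ and $E_j\le L^2$. If $\Delta_j<0$, then $|\Delta_j|\le\ln(1/q_j)$ and $E_j\le q_j^{3/4}\ln^2(1/q_j)\le(8/(3e))^2<L^2$.

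With $x=-\ln q$, concavity gives
$$
\sum_jM_j(q)q_j\Delta_j=\langle\nabla F(x),\Delta\rangle\ge F(x+\Delta)-F(x)=V(\hat q)-V(q).
$$
The total error is at most $mH\delta^2(1+L^2/2)\le 2mH\delta^2L^2$. ∎

**Lemma 9 (From items to bundles).** *Let the format be log-convex and $v$ Poisson-concave. For every sequence of play on the grid and every $a^*\in A^m$,*
$$
\frac1T\sum_t\big(u(a^*,\theta^t)-u(a^t,\theta^t)\big)\le\frac{\sum_jR_j+2mH\epsilon}{\delta}+2mH\delta L^2.
$$

*Proof.* Let $I$ contain all states that occur. Write $q_j^t=q(a_j^t,\theta_j^t)$ and $p_j^t=p(a_j^t,\theta_j^t)$. Replacing the profile used on item $j$ in round $t$ by $(\tilde q,\tilde p)$ gains
$$
M_j(q^t)\big(q_j^t-\tilde q(\theta_j^t)\big)+p_j^t-\tilde p(\theta_j^t).
$$
Fix $j$ and $a\in A_\epsilon$, and sum this gain over the rounds with $a_j^t=a$. The sum is affine in $(\tilde q,\tilde p)$, so its maximum over $\operatorname{conv}K_I$ equals its supremum over pure actions. Restricting to $A_\epsilon$ loses at most $(H+D)\epsilon\le2H\epsilon$ per round. Hence any map $A_\epsilon\to\operatorname{conv}K_I$, applied on item $j$, has average gain at most $R_j+2H\epsilon$.

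Use the map that sends $a$ to the point given by Lemma 5 for $a$ and $a_j^*$. By Lemma 8, the gains of the $m$ items in round $t$ sum to at least
$$
\delta\big(u(a^*,\theta^t)-u(a^t,\theta^t)\big)-2mH\delta^2L^2.
$$
Average over $t$ and divide by $\delta$. ∎

**Proof of Theorem 1, part 1.** Suppose $|A_\epsilon|=O(\epsilon^{-k})$. Take $\epsilon=\Theta(T^{-1/(k+2)})$ and $\delta=\Theta(\sqrt\epsilon)$. By (2), $\mathbb ER_j=\tilde O(H\epsilon)$. Lemma 9 holds for every realization, so the average regret is $\tilde O(mH\,T^{-1/(2k+4)})$. ∎

**Proof of Corollary 2.**

(a) Suppose the format were log-convex. Apply Lemma 5 to the free action and the surely winning action. It gives a point of $\operatorname{conv}K_{\{\theta\}}$ with $q=0$ and $p\le\delta D$. For small $\delta$ this contradicts $\inf_a(q+p)>0$. In the three named auctions, take a competing bid $\theta\in(0,D)$, for which $q+p\ge\min\{1,\theta\}$.

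(b) The polygon $\operatorname{conv}K_{\{\theta\}}$ has a Pareto-minimal edge joining profiles with $q>q'$ and $p<p'$. Since $\sqrt{qq'}<(q+q')/2$, no point of the polygon is at most $(\sqrt{qq'},(p+p')/2)$.

(c) Rounding bids up gives grids, and a large $\theta$ blocks. For $r\le1$ and $\theta>0$, the function $-\ln q=\ln(1+b^r/\theta)$ is concave in $b$. So the average of two bids satisfies (1), and it also does so at $\theta=0$.

For $r>1$, take $\theta\ge D^r/(r-1)$. Then $(1-q(b,\theta))/b$ is nondecreasing on $(0,D]$. Every point of $\operatorname{conv}K_{\{\theta\}}$ with $p\le D/2$ therefore has
$$
q\ge\frac{1+q(D,\theta)}2>\sqrt{q(D,\theta)}.
$$
So the bids $0$ and $D$ have no midpoint. ∎

## 5 Welfare in Simultaneous Raffles

In a raffle, let $B_j=b_j+\theta_j$ be the *pot* on item $j$, including the bidder's own tickets. For fixed $b$, the utility is continuous in $\theta\ge0$. For $\theta>0$ it equals $F(x)-\sum_jb_j$, where $x_j=\ln(1+b_j/\theta_j)$. Since $F$ is concave and nondecreasing, $u$ is concave in $b$.

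The next lemma says that a bidder with no profitable small step earns at least $(1-1/e)v(S)$ minus the pots on $S$, for every set $S$.

**Lemma 10.** *Let $v$ be submodular and Poisson-concave, and let $S\subseteq[m]$. There is $b^*\in[0,H]^m$, depending only on $v$ and $S$, such that for all $b$ and $\theta$, with $b'=(1-\delta)b+\delta b^*$,*
$$
\sum_j\big[u((b_j',b_{-j}),\theta)-u(b,\theta)\big]\ge\delta\Big[\Big(1-\frac1e\Big)v(S)-\sum_{j\in S}B_j-u(b,\theta)\Big]-3mH\delta^2L^2.
$$

*Proof.* By submodularity there is $\alpha\ge0$, supported on $S$, with $\sum_j\alpha_j=v(S)$ and $v(W)\ge\sum_{j\in W}\alpha_j$ for all $W$. Let $b^*=\alpha/e$. By continuity assume $\theta>0$.

Put $q_j=\theta_j/B_j$, so that $x_j=-\ln q_j\ge b_j/B_j$. Put $x_j^*=\min\{b_j^*/B_j,L\}$. The step on item $j$ lowers $q_j$ by $q_js_j/(1+s_j)$, where $s_j=\delta(b_j^*-b_j)/B_j$. We have $s_j\ge\tilde s_j:=\delta(x_j^*-b_j/B_j)\in[-\delta,\delta L]$. Therefore
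$$
\frac{s_j}{1+s_j}\ge\frac{\tilde s_j}{1+\tilde s_j}\ge\tilde s_j-2\tilde s_j^2\ge\delta(x_j^*-x_j)-2\delta^2L^2.
$$
Multiply by $M_j(q)q_j=\partial_jF(x)$ and sum. By concavity, the gains in value total at least $\delta(F(x^*)-F(x))-2mH\delta^2L^2$.

The inequality $te^{-t}\le1/e$ gives $\alpha_je^{-\alpha_j/(eB_j)}\le B_j$. Hence
$$
F(x^*)\ge\sum_{j\in S}\alpha_j\big(1-e^{-x_j^*}\big)\ge v(S)-\sum_{j\in S}B_j-\delta H.
$$
The payments increase by $\delta(v(S)/e-\sum_jb_j)$ in total. Subtracting this gives the claim. ∎

Dividing by $\delta$ and letting $\delta\to0$ gives, for $b>0$,
$$
u(b,\theta)+\langle\nabla_bu(b,\theta),\,b^*-b\rangle\ \ge\ \Big(1-\frac1e\Big)v(S)-\sum_{j\in S}B_j, \tag{3}
$$
where $\partial u/\partial b_j=M_j(q)q_j/B_j-1$. This gradient is unbounded when the pots are small, so we use mirror ascent with the logarithmic barrier.

**Algorithm 2.** Let $T\ge9$ and $\eta=H^{-1}\sqrt{\ln T/T}$. Start with $b_j=H$ for all $j$. After each round, let $\hat M_j$ be the average of $T^4$ simulated samples of the marginal value defining $M_j(q)$. Set $g_j=\hat M_jq_j/B_j-1$, replace $b_j$ by $b_j/(1-\eta b_jg_j)$, and clip the result to $[H/T,H]$.

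Appendix D shows that, against any adversary,
$$
\mathbb E\sup_{b^*\in[0,H]^m}\frac1T\sum_t\langle\nabla_bu(b^t,\theta^t),\,b^*-b^t\rangle=O\Big(mH\sqrt{\log T/T}\Big). \tag{4}
$$

**Proof of Theorem 3.** The regret bound follows from (4) and concavity.

Let $(S_1,\dots,S_n)$ be an optimal partition. Apply (3) to bidder $i$ and set $S_i$, average over time, use (4), and sum over the bidders. The pots are the revenue, so $\sum_iu_i+\sum_jB_j$ is the expected welfare. This gives the welfare bound.

In a correlated equilibrium, the left side of Lemma 10 has nonpositive expectation. Dividing by $\delta$, letting $\delta\to0$ and summing as before gives the ratio $1-1/e$. Under Algorithm 1, the time average of that left side is at most $\sum_jR_j+2mH\epsilon$. The parameters of Section 4 then give the same ratio with additive error $\tilde O(nmH\,T^{-1/6})$.

For tightness, take $n\ge2$ items and $n$ unit-demand bidders of value $1$. Let each bid $(1-1/n)^n/n$ on every item. All gradients vanish, so by concavity this is a Nash equilibrium. Its welfare ratio is $1-(1-1/n)^n$, which tends to $1-1/e$. ∎

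Theorem 4 is a second application of Lemma 7, and is proved in Appendix D.

## 6 Further Related Work

The closest work is [DS16], whose set cover reduction uses the particular rules of the second price auction. Cai and Papadimitriou [CP14] proved earlier hardness results in the Bayesian setting. Devanur et al. [DMSW15] obtain efficient no-regret learning, with a logarithmic price of anarchy, by reducing each bidder's strategy to a single bid. Braverman, Mao and Weinberg [BMW16] prove limits on mechanisms with such small strategy spaces. In the formats studied here the strategy space remains exponential.

The concavity of $F$ is due to [DRY11], who use it in a truthful-in-expectation $(1-1/e)$-approximation for matroid rank sums. Their mechanism has access to the bidders' reported valuations and solves a joint convex program. Raffles reach the same ratio with one number per bidder and item, and with no coordination between sellers. In [DS16] the bidder herself applies Poisson rounding, which costs a factor $1-1/e$ in her benchmark. A log-convex format already contains the rounding, so her benchmark loses nothing.

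The raffle is Tullock's lottery [Tul80], the indivisible analogue of Kelly's proportional mechanism [Kel97]. Concavity of a single contest for $r\le1$ is classical. For divisible goods, Johari and Tsitsiklis [JT04] prove a ratio of $3/4$ at pure equilibria with concave valuations, and Christodoulou, Sgouritsa and Tang [CST16] prove a price of anarchy of $2$ with subadditive valuations. The first bound does not apply here, because expected value need not be concave in the winning probabilities. Inequality (3) is a local smoothness inequality in the sense of Roughgarden and Schoppmann [RS15].

Lemma 9 is an adversarial relative of Neyman's theorem that correlated equilibria of games with a smooth concave potential maximize the potential [Ney97]. The shape of the dichotomy, a convexity condition against a reduction from Max-Cut, follows that of Thapper and Živný for finite-valued constraint problems [TŽ16]. Their theorem concerns finite domains, whereas our tractable formats have infinitely many actions. Nonconvexity also drives the hardness of semi-algebraic constraints in [BJO12].

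## A Omitted Proofs from Section 2

**Sums of gross substitutes are Poisson-concave.** By [DRY11, Claim 4.6], $F$ is concave if, for every $W$, the matrix
$$
\nu_{jk}=v(W\cup\{j\})+v(W\cup\{k\})-v(W\cup\{j,k\})-v(W)
$$
is positive semidefinite. This condition is preserved by sums, so let $v$ be gross substitutes.

Rows indexed by $W$ vanish. Submodularity and monotonicity give $0\le\nu_{jk}\le\nu_{jj}$. The local characterization of gross substitutes [RGP02] gives $\nu_{jk}\ge\min\{\nu_{jl},\nu_{lk}\}$ for distinct $j,k,l\notin W$. So for each $t>0$, the relation $\nu_{jk}\ge t$ is symmetric and transitive. Its indicator matrix consists of disjoint all-ones diagonal blocks and is positive semidefinite. The matrix $\nu$ is the integral of these indicators over $t$. ∎

## B Omitted Proofs from Section 3

**Proof of Lemma 7.**

*A coordinate that cannot vanish.* The set $Z$ is compact and not convex, so some $o\notin Z$ is the midpoint of two of its points. The set
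$$
Y=\{d:\ o+d\in Z,\ o-d\in Z\}
$$
is nonempty, compact and symmetric, and $0\notin Y$. Choose an inclusion-maximal $J\subseteq I$ for which $Y_J=\{d\in Y:d_i=0\text{ for all }i\in J\}$ is nonempty. Then $J\ne I$, so we can fix an index $*\notin J$.

By maximality, $d_*\ne0$ throughout $Y_J$. Hence $s=\min_{d\in Y_J}|d_*|$ is positive, and some $d^\circ\in Y_J$ has $d^\circ_*=s$.

*The objective.* Each vertex $k$ has two variables, $k^+$ and $k^-$. Write $y_j=z_j-o$. For a constant $\rho\in(0,w_*/6]$ chosen below, let $w'$ equal $w$ except that $w'_*=w_*-3\rho$. Define
$$
\begin{aligned}
\Phi_0={}&\sum_k\Big[P_{k^+}+P_{k^-}+\sum_{i\in J}w_i\big(e^{-y_{k^+,i}}+e^{-y_{k^-,i}}\big)+\sum_{i\notin J}w_i'\,e^{-y_{k^+,i}-y_{k^-,i}}\Big]\\
&+\rho\sum_{\text{edges }kl}\ \sum_{\sigma=\pm}e^{-y_{k^\sigma,*}-y_{l^\sigma,*}}.
\end{aligned}
$$
This has the required form, except that its coefficients may be irrational.

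Write $e^{-t}=1-t+\psi(t)$. The function $\psi$ is nonnegative, vanishes only at $0$, and increases away from $0$. The graph is cubic, so each $y_{j,i}$ occurs in exponentials of total weight exactly $w_i$. Therefore, with $\ell_0=\ell-\min_X\ell$,
$$
\Phi_0=\text{const}+\sum_kg_\rho(\xi_{k^+},\xi_{k^-})+\rho\sum_{kl}h_{kl},
$$
where
$$
\begin{aligned}
g_\rho(\xi_+,\xi_-)&=\ell_0(\xi_+)+\ell_0(\xi_-)+\sum_{i\in J}w_i\big(\psi(y_{+,i})+\psi(y_{-,i})\big)+\sum_{i\notin J}w_i'\,\psi(y_{+,i}+y_{-,i}),\\
h_{kl}&=\sum_{\sigma=\pm}\psi(y_{k^\sigma,*}+y_{l^\sigma,*}).
\end{aligned}
$$
We have $g_\rho\ge g_0/2\ge0$. Both functions vanish exactly on the pairs of minimizers of $\ell$ with $z_\pm=o\pm d$ for some $d\in Y_J$.

*The constants.* Put $h(\tau)=2\cosh(2s-4\tau)-2$, and fix $\tau\in(0,s/4)$ with $h(\tau)\ge(1-\gamma/3)h(0)$. Call a pair, and its vertex, *good* if
$$
|y_{+,*}|>s-\tau\qquad\text{and}\qquad|y_{+,*}+y_{-,*}|<\tau.
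$$
The remaining pairs form a compact subset of $X^2$ that contains no zero of $g_0$. So $g_0\ge2\lambda$ on them, for some $\lambda>0$ that does not depend on $\rho$. Set $\rho=\min\{w_*/6,\ \lambda/(3h(0))\}$.

*Completeness.* Suppose a maximum cut leaves $U^*$ edges uncut. Assign $z_\pm=o\pm d^\circ$ on one side and $z_\pm=o\mp d^\circ$ on the other, with the values of $P$ that minimize $\ell$. Vertex terms and cut edges contribute $0$, and each uncut edge contributes $\rho h(0)$. Thus
$$
\min\Phi_0\le\text{const}+\rho h(0)U^*.
$$

*Soundness.* Given $\xi$, place vertex $k$ according to the sign of an approximation to $y_{k^+,*}$ with error at most $s/2$. This is the true sign when $k$ is good.

Consider an uncut edge between good vertices. One of the two arguments of $\psi$ in $h_{kl}$ is at least $2s-4\tau$, and the other is at most $-(2s-4\tau)$. So $h_{kl}\ge h(\tau)$. If $U$ edges are uncut and $N_b$ vertices are not good, then
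$$
\Phi_0(\xi)-\text{const}\ge\lambda N_b+\rho h(\tau)(U-3N_b)\ge\rho h(\tau)U.
$$
Suppose $\Phi_0(\xi)\le\min\Phi_0+\rho h(0)\gamma N/2$. Then $(1-\gamma/3)U\le U^*+\gamma N/2$. Since $U\le3N/2$, this gives $U\le U^*+\gamma N$.

*Rational coefficients.* The objective has $O(N)$ bounded terms, whose coefficients come from a fixed finite set. Replace these coefficients by positive rationals close enough that the resulting $\Phi$ satisfies $|\Phi-\Phi_0|\le\rho h(0)\gamma N/8$ everywhere. Then $\beta=\rho h(0)\gamma/4$ works. The construction and the decoding use finitely many rational constants, which depend only on the obstruction. ∎

## C Omitted Proofs from Section 4

**Proof of (2).** Let $k=|A_\epsilon|$. For every sequence of reward vectors in $[-2H,0]^k$, the polynomial-time algorithm of [BM07] produces distributions $\mu^t$ such that, for all maps $\phi$,
$$
\sum_tG_t(\phi)\le O\big(H\sqrt{Tk\log k}\big),\qquad G_t(\phi)=\sum_a\mu^t(a)\big(r_j^t(\phi(a))-r_j^t(a)\big).
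$$
Condition on the past, on $\theta^t$ and on $a^t_{-j}$. Then $a_j^t$ has distribution $\mu^t$. The marginal value used in $r_j^t$ has mean $M_j(q^t)$, which does not depend on $a_j^t$. So for fixed $\phi$, the variables
$$
u\big((\phi(a_j^t),a^t_{-j}),\theta^t\big)-u(a^t,\theta^t)-G_t(\phi)
$$
are martingale differences bounded by $4H$. By Azuma's inequality and a union bound over the $k^k$ maps, the expected maximum of their sums is $O(H\sqrt{Tk\log k})$. Computing the rewards to precision $H/T$ adds only $O(H/T)$ to $R_j$. ∎

## D Omitted Proofs from Section 5

**Proof of (4).** Fix an item and drop its index. We have $g\ge-1$ and $|bg|\le H$, so $|\eta bg|\le1/2$.

For $b^*\in[H/T,H]$, let $\Delta(b)=b^*/b-1-\ln(b^*/b)$. This function is nonnegative and increases away from $b^*$, so clipping does not increase it. Initially $\Delta(H)\le\ln T$. Before clipping, one update changes $\Delta$ by
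$$
-\eta b^*g-\ln(1-\eta bg)\le-\eta g(b^*-b)+\eta^2H^2.
$$
Summing gives $\sum_tg^t(b^*-b^t)\le2H\sqrt{T\ln T}$. Since $g\ge-1$, allowing $b^*\in[0,H/T]$ adds at most $H$.

Finally, $\mathbb E|\hat M-M|\le H/T^2$ and $B\ge H/T$, so $\mathbb E|g-\partial u/\partial b|\le1/T$. Replacing $g$ by the true derivative therefore adds at most $H$ to the expected supremum. Sum over the items and divide by $T$. ∎

**Proof of Theorem 4.** Let $v_0$ have $k$ goods, and let $F$ be its function from Section 2. Choose integers $\zeta$ and $\Gamma$ such that $F$ is not concave on $[0,\zeta/2]^k$ and $\Gamma\ge v_0([k])+1$.

A *block* contains $R\ge\zeta$ copies of each good. Every copy faces the fixed competing total $\theta=RD/\zeta$. The block's valuation is $\theta/\Gamma$ times the blow-up of $v_0$. For bids on a block, put
$$
z_i=\sum_{\text{copies }c\text{ of }i}\ln(1+b_c/\theta),\qquad P=\sum_cb_c-\frac\theta\Gamma F(z).
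$$
Let $X$ be the compact set of resulting pairs $(z,P)$. The vector $z$ ranges over the box $Q=[0,R\ln(1+\zeta/R)]^k$, which contains $[0,\zeta/2]^k$. Equal bids on the copies are cheapest, so the least $P$ for a given $z$ is $(\theta/\Gamma)f(z)$, where
$$
f(z)=\Gamma\sum_iR\big(e^{z_i/R}-1\big)-F(z).
$$
As $R\to\infty$, $f$ tends to a linear function minus $F$. Fix $R$ for which $f$ is not convex on $Q$.

Let $\check f$ be the convex envelope of $f$ on $Q$. Since $f$ is continuous, $\check f(\bar z)<f(\bar z)$ at some interior point $\bar z$. The function $f(z)-\sum_iz_i$ is nondecreasing, by the choice of $\Gamma$. So is its convex envelope $\check f(z)-\sum_iz_i$, as one sees by scaling down the coordinates of a convex decomposition. Hence a subgradient $\sigma$ of $\check f$ at $\bar z$ has all coordinates at least $1$.

The point $\bar z$ minimizes $\check f-\langle\sigma,\cdot\rangle$. It therefore lies in the convex hull of the minimizers of $f-\langle\sigma,\cdot\rangle$, but it is not one of them. Thus $X$, with $w=(\theta/\Gamma)\sigma$, is an obstruction.

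Apply Lemma 7, using one block for each variable. To the sum of the block valuations add, for each $C\in\mathcal C$, a unit-demand valuation. It is worth $\omega_C$ if the bidder wins a copy of good $i$ in block $j$ for some $(j,i)\in C$. Her utility is then exactly $\sum_C\omega_C-\Phi(\xi)$, and both $m$ and $H$ are $O(N)$.

Run an efficient no-regret algorithm against the fixed competing bids until its average regret is at most $1$. By Markov's inequality, with probability $1-o(1)$ some round has $\Phi\le\min\Phi+\beta N$. Lemma 7 then gives NP = RP. ∎
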